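# Triggering Times Alone Give the Zero-Gradient-Sum Algorithm a Polylogarithmic Broadcast Count for Fixed Network Size and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract—** We ask how much communication the zero-gradient-sum algorithm can save through the choice of its triggering times alone. Consider $N$ agents on an undirected connected graph, with strongly convex $C^2$ costs on $\mathbb R^n$ whose Hessians are bounded. Let $\kappa$ be the product of the condition numbers of the costs and of the Laplacian. For fixed $N$ and $n$, we construct a dynamic triggering mechanism that, with high probability, needs a number of broadcasts polylogarithmic in $\kappa$ and nearly linear in the number of correct digits. It uses a shared random sequence, rough bounds on the problem data, and instantaneous relaying of events. The exponent of the logarithm is exponential in $d=(N-1)n$, so the result is asymptotic. In contrast, every time-triggered schedule for this algorithm needs a power of $\kappa$. Moreover, every synchronous mechanism that tolerates timing errors as ours does needs order $(\log\kappa)^d$ events to reach relative accuracy $\kappa^{-2}$. As a by-product, in each fixed dimension one random sequence of step lengths makes the best objective gap of normalized gradient descent decay almost surely faster than any polynomial, for each smooth convex function with a minimizer.

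## I. Introduction

In distributed optimization, agents minimize the sum of their private costs by exchanging messages with their neighbors. Transmissions consume energy, so the number of broadcasts needed for a given accuracy is a basic measure of performance.

The zero-gradient-sum (ZGS) algorithm of Lu and Tang [2] solves this problem in continuous time. Sampled versions of it and of related flows were developed in [3], [4]. Du et al. [1] equipped it with a dynamic event-triggered mechanism in the sense of Girard [5], and obtained exponential convergence without Zeno behavior. Their evidence for a saving over periodic communication is a simulation. This leaves open how large the saving from triggering can be.

The standard guarantees are polynomial in the condition number $\kappa$. Periodic sampling needs $O(\kappa)$ broadcasts per agent for each digit of accuracy. Accelerated algorithms reduce this to $O(\sqrt\kappa)$ by changing the dynamics [7], [8], and this order is optimal when the dimension is unrestricted [7]. See [9] for an asynchronous accelerated method.

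If only the timing may change, then synchronously sampled ZGS is gradient descent on a dual function, and the inter-event times are its step sizes. Chebyshev steps give $O(\sqrt\kappa)$ for quadratics [10], and random steps attain the corresponding asymptotic rate for separable functions [11]. The silver schedule gives $O(\kappa^{0.787})$ for general smooth strongly convex functions [12]. Davis, Drusvyatskiy and Jiang [13] alternate short and long steps to obtain nearly linear convergence, locally and under fourth-order growth. We know of no earlier global polylogarithmic bound for general costs, in an arbitrary fixed dimension, that is obtained from step sizes alone.

*Statement of Contributions:* We keep the dynamics and the messages of [1] and replace only the triggering law. For fixed $N$ and $n$, the number of broadcasts becomes polylogarithmic in $\kappa$ with high probability, and the inter-event times have a positive lower bound (Theorem 1). The law uses a shared random threshold that repeatedly falls through many scales and jumps back. Events are relayed instantly, so all agents broadcast together.

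The same construction gives a superpolynomial best-iterate rate for normalized gradient descent in fixed dimension (Theorem 2). We also prove that time-triggered schedules for ZGS need a power of $\kappa$ (Theorem 3). Finally, for synchronous laws that tolerate timing errors, the exponent of the logarithm must grow with $(N-1)n$ (Theorem 4).

Our constants are far too large for practical use. Moreover, a coordinator that is free to abandon ZGS can already obtain logarithmic dependence on $\kappa$ in fixed dimension by cutting planes [14]. The new point is that timing alone removes the polynomial dependence, with no control over the direction of motion.

The construction draws on three older ideas: the alternation of short and long steps in ravine methods [13], [15], its nesting in telescopic integrators [16], and geometrically decreasing step lengths [17]. Unlike a local ravine analysis, ours assumes no slow manifold or spectral structure.

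Section II collects preliminaries and Section III states the problem. Section IV presents and analyzes the mechanism. Section V proves the lower bounds, and Section VI concludes.

## II. Preliminaries

Let $\mathcal G$ be an undirected connected graph on $N\ge2$ nodes with weights $a_{ij}=a_{ji}\ge0$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. We write $\mathbf L=L\otimes I_n$. For a subspace $S$, the orthogonal projections onto $S$ and $S^\perp$ are $\Pi_S$ and $\Pi_S^\perp$.

A function is $\Theta$-smooth if its gradient is $\Theta$-Lipschitz. If $g$ is convex and $\Theta$-smooth with minimizer $z^*$, then
$$\|\nabla g(z)\|^2\le\Theta\langle\nabla g(z),z-z^*\rangle. \tag{1}$$

We use two published results.

**Fact 1** ([18], [19]). *For each $d$ there is an integer $c_d\ge2$ with the following property. If $g:\mathbb R^d\to\mathbb R$ is convex and smooth, and $\dot\varphi=-\nabla g(\varphi)$ on $[0,T]$, then the length of $\varphi$ is at most $c_d\|\varphi(T)-\varphi(0)\|$.*

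The references bound the length by a constant, depending only on $d$, times the diameter. The diameter is at most $2\|\varphi(T)-\varphi(0)\|$, because $\|\varphi(t)-\varphi(T)\|$ is nonincreasing.

**Fact 2** (Beurling's minimum modulus estimate [20]). *Let $\phi$ be a polynomial with $\phi(0)=1$, and let $E=\{r\in(0,r_0):\min_{|\xi|=r}|\phi(\xi)|\le\frac12\}$. Then*
$$\ln\Big(2\max_{|\xi|=r_0}|\phi(\xi)|\Big)\ge\frac{\ln2}{2}\exp\Big(\frac12\int_E\frac{dr}{r}\Big).$$

## III. Problem Formulation and Motivation

The agents seek the minimizer $x^*$ of $\sum_{i=1}^Nf_i$, where $f_i:\mathbb R^n\to\mathbb R$ is known only to agent $i$.

**Assumption 1.** *Each $f_i$ is twice continuously differentiable, and $\nabla^2f_i\succeq mI_n$ for some $m>0$.*

**Assumption 2.** *Each $f_i$ satisfies $\nabla^2f_i\preceq MI_n$.*

The event-triggered ZGS algorithm of [1] is
$$\dot x_i=\gamma\big(\nabla^2f_i(x_i)\big)^{-1}\sum_ja_{ij}(\hat x_j-\hat x_i),\qquad x_i(0)=\arg\min f_i, \tag{2}$$
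where $\gamma>0$ and $\hat x_j$ is the state last broadcast by agent $j$. Every agent broadcasts at $t_0=0$. Between events, $\nabla f_i(x_i)$ moves at constant velocity. Since $\nabla f_i$ is a diffeomorphism of $\mathbb R^n$, the solution is well defined.

Let $x$ be the stacked state, and put
$$\mathbf x^*=\mathbf 1\otimes x^*,\qquad \kappa=\frac{M\lambda_N}{m\lambda_2},\qquad d=(N-1)n,\qquad \alpha=2^{d+5}.$$

Under periodic sampling, the fastest mode of (2) limits the period and the slowest mode determines the running time. Their ratio can be of order $\kappa$. Our goal is to avoid paying this ratio while leaving (2) unchanged.

## IV. Distributed Algorithm with a Multiscale Dynamic Triggering Mechanism

As in [1], agent $i$ computes its local disagreement
$$\hat q_i=\frac12\sum_ja_{ij}\|\hat x_j-\hat x_i\|^2 .$$
Given thresholds $\chi_0,\chi_1,\dots>0$ and a dwell time $\tau\ge0$, the triggering times are
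$$t_{k+1}=\min\big\{t\ge t_k+\tau:\ \gamma^2(t-t_k)^2\,\hat q_i(t_k)\ge\chi_k^2\ \text{ for some } i\big\}. \tag{3}$$
All agents broadcast at each $t_k$. To implement this, an agent makes its next broadcast as soon as its own condition holds or a neighbor makes that broadcast. Transmission is instantaneous, and only the states $x_i$ are sent. Synchronous and self-triggered laws appear in [4], [6]. The new ingredient here is the sequence $\chi_k$.

**Remark 1.** Let $F(x)=\sum_if_i(x_i)$, with convex conjugate $F^*$. On the range of $\mathbf L$, which we identify with $\mathbb R^d$, define
$$z(t)=\gamma\int_0^t\mathbf L^{1/2}\hat x(s)\,ds,\qquad g(z)=F^*(-\mathbf L^{1/2}z).$$
By (2), $\nabla F(x)=-\mathbf L^{1/2}z$, and so $\nabla g(z)=-\mathbf L^{1/2}x$. With $z_k=z(t_k)$ and $h_k=\gamma(t_{k+1}-t_k)$, synchronous broadcasts give
$$z_{k+1}=z_k-h_k\nabla g(z_k),\qquad \|\nabla g(z_k)\|^2=\sum_i\hat q_i(t_k). \tag{4}$$
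Between events, $z$ moves along a segment. The function $g$ is convex and $\Theta$-smooth with $\Theta=\lambda_N/m$. Since $\sum_i\nabla f_i(x^*)=0$, there is a $z^*$ with $\nabla F(\mathbf x^*)=-\mathbf L^{1/2}z^*$, and it minimizes $g$. Conversely, $\nabla g(z)=0$ implies $x=\mathbf x^*$. If this happens at some $t_k$, the system stays at rest and no further event occurs.

Under Assumption 2, $g$ is also $\theta$-strongly convex with $\theta=\lambda_2/M$. Then $\Theta/\theta=\kappa$, and
$$\frac{\sqrt{\lambda_2}}{M}\|z-z^*\|\le\|x-\mathbf x^*\|\le\frac{\sqrt{\lambda_N}}{m}\|z-z^*\|. \tag{5}$$

We now construct the thresholds. A *word* $W$ is a finite sequence of positive numbers, called letters. We write $\#W$ for the number of letters, $|W|_1$ for their sum, and $|W|_2^2$ for the sum of their squares. The word $\rho W$ is obtained by multiplying every letter by $\rho$.

Fix an integer $\Lambda\ge2$, and put
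$$w_0=1,\qquad w_\ell=\Lambda^4w_{\ell-1}^2=\Lambda^{4(2^\ell-1)}.$$
Let $P_0$ be the empty word. For $\ell=1,\dots,d$, define the following random words.

- A *piece* is $w_\ell^{-3}\Lambda^2P_{\ell-1}$ followed by the single letter $w_\ell^{-3}$.
- The *block* $B_\ell$ is the concatenation of $w_\ell^4$ independent pieces.
- A *sweep* is the concatenation of $2^{-i}B_\ell^{(i)}$ for $i=0,\dots,\Lambda-1$, where the $B_\ell^{(i)}$ are independent copies of $B_\ell$.
- The *probe* $P_\ell$ is a random prefix of a sweep. For each letter $r$ of each $B_\ell^{(i)}$, the prefix ends just before that letter with probability $r/(2\Lambda w_\ell^2)$. With the remaining probability, the whole sweep is kept.

Induction on $\ell$ shows that every realization satisfies
$$w_\ell\le|B_\ell|_1\le w_\ell^2,\qquad |B_\ell|_2^2\le2w_\ell^{-2},\qquad \#B_\ell\le w_\ell^8. \tag{6}$$
Indeed, the bounds at level $\ell-1$ give
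$$|P_{\ell-1}|_1\le2w_{\ell-1}^2,\qquad \Lambda^4|P_{\ell-1}|_2^2\le1,\qquad \#P_{\ell-1}\le\Lambda w_{\ell-1}^8, \tag{7}$$
and (7), which is trivial for $P_0$, gives (6). In particular, a probe keeps the whole sweep with conditional probability at least $1/2$.

A *stage at scale $\rho$* is the concatenation of $\Lambda$ independent copies of $\rho B_d$. It has at most $\Lambda^{\alpha-31}$ letters. Let $\zeta\in(0,1]$ be the smallest letter that can occur in $B_d$. None of these objects depends on the costs, so the agents can generate them from shared randomness.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\mathcal G$ be undirected and connected, and let $R>0$ satisfy $R\ge\|x(0)-\mathbf x^*\|$. Choose an integer*
$$\Lambda\ge\max\big\{2400\sqrt N\,c_d^6,\ \log_2(640\kappa)\big\}.$$
*Let $(\chi_k)$ be the concatenation of independent stages at scales $\rho_j=2^{-j}MR/\sqrt{\lambda_2}$, $j=0,1,\dots$, and let $\tau=\zeta m/(2\gamma\lambda_N)$. Then (2) with the law (3) has the following properties.*

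*(i) For every realization, the inter-event times are at least $\tau$, and $x(t)\to\mathbf x^*$.*

*(ii) Let $\varepsilon\in(0,1)$ and $K=\lceil\log_2(2\kappa/\varepsilon)\rceil$. With probability at least $1-K2^{-\Lambda}$, there is a $k\le K\Lambda^\alpha$ such that $\|x(t)-\mathbf x^*\|\le\varepsilon R$ for all $t\ge t_k$.*

*Both statements remain true if each inter-event time is stretched by a factor in $[1,2]$ that may depend on the costs and on the thresholds drawn so far.*

Thus, for fixed $N$ and $n$, accuracy $\varepsilon$ is reached with probability $1-\delta$ after
$$O\Big(\log\frac{2\kappa}{\varepsilon}\cdot\Big(\log\frac{2\kappa}{\delta}+\log\log\frac{4}{\varepsilon}\Big)^{\alpha}\Big)$$
broadcasts per agent. The numbers $m,M,\lambda_2,\lambda_N,R$ may be replaced by conservative bounds, which enter this count only through logarithms.

The idea of the proof is as follows. A long step is useful when the gradient has a noticeable component along the line to the target. A probe of level $\ell$ has a fair chance of ending at a point where the gradient has a noticeable component in a subspace of codimension $\ell$, whichever subspace this is. We prove this by induction on $\ell$, using four lemmas.

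In the lemmas, $g:\mathbb R^d\to\mathbb R$ is any convex $\Theta$-smooth function, $A\ge1$, and $\Lambda\ge1200Ac_d^6$. Put $u=\nabla g/\|\nabla g\|$, with $u=0$ at critical points. A *run* of a word $(r_0,r_1,\dots)$ is a sequence
$$z_{k+1}=z_k-s_ku(z_k),\qquad r_k\le s_k\le Ar_k, \tag{8}$$
where each $s_k$ is an arbitrary function of $r_0,\dots,r_k$. Hence the run of a prefix is a prefix of the run. The points of a run include its first and last iterates. Its *$S$-variation* is $\sum_ks_k\|\Pi_Su(z_k)\|$.

If $g(z_k)\ge g(y)$, then convexity gives
$$\langle u(z_k),z_k-y\rangle\ge0,\qquad \|z_{k+1}-y\|^2\le\|z_k-y\|^2-2s_k\langle u(z_k),z_k-y\rangle+s_k^2. \tag{9}$$

The first lemma says that most parts of a confined run move little. Its opening estimate is of a standard type [21].

**Lemma 1.** *Cut a run of diameter $\Delta$ into at most $J$ consecutive subruns, each with $\sum s_k^2\le\sigma^2$. Their diameters $\Delta_j$ satisfy*
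$$\sum_j\Delta_j\le6c_d^6\big(J^{1/4}\Delta+J\sigma\big).$$

*Proof:* Write one step as $z^+=z-hp$ with $p=\nabla g(z)$, taking $h=0$ if $p=0$. Let $\varphi$ be any gradient flow trajectory. For $t\in[0,h]$,
$$\frac{d}{dt}\frac12\|\varphi(t)-z\|^2\le g(z)-g(\varphi(t))\le g(z)-g(\varphi(h))\le\langle p,z-\varphi(h)\rangle.$$
Integrating, and expanding $\|z-hp-\varphi(h)\|^2$, we obtain
$$\|z^+-\varphi(h)\|^2\le\|z-\varphi(0)\|^2+\|z^+-z\|^2. \tag{10}$$

Put $c=c_d$ and $q=c^4$. Take a group of $q$ consecutive subruns, with total diameter $\Delta'$, and start the flow at its first point. By (10), every iterate of the group is within $\sqrt q\,\sigma$ of the flow at the corresponding time. Each $\Delta_j$ is therefore at most $2\sqrt q\,\sigma$ plus the length of the flow during subrun $j$. By Fact 1, the sum over the group is at most
$$2q^{3/2}\sigma+c(\Delta'+\sqrt q\,\sigma)\le c\Delta'+3c^6\sigma.$$

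Suppose first that there are exactly $J=q^b$ subruns. Group them into consecutive sets of $q^i$, and let $\Sigma_i$ be the sum of the diameters of these groups. The preceding bound, with $q^{i/2}\sigma$ in place of $\sigma$, gives
$$\Sigma_i\le c\,\Sigma_{i+1}+3c^{2-2i}J\sigma.$$
Hence $\Sigma_0\le J^{1/4}\Delta+6c^2J\sigma$. In general, append subruns with no steps to reach the first power of $q$ that is at least $J$. This multiplies $J$ by at most $q$. ■

Fix $\nu>0$. Call a point *flat* if $\|\nabla g\|\le\nu$ there. Call a scale $\rho>0$ *admissible* if
$$80\,\Theta\rho\le2^\Lambda\nu. \tag{11}$$

**Lemma 2.** *Let $1\le\ell\le d$, let $S$ have codimension $\ell$, and let $\rho$ be admissible. Run $\rho B_\ell$ from a point within $2\rho$ of a given point $y$. With probability at least $1-1/(2\Lambda)$, at least one of the following occurs:*

*(a) some iterate $z$ is flat or has $g(z)<g(y)$;*

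*(b) the $S$-variation exceeds $\rho/1000$;*

*(c) some iterate $z$ has $\|\Pi_S^\perp(z-y)\|\le\rho/8$.*

**Lemma 3.** *Let $0\le\ell<d$, let $S$ have codimension $\ell$, and let $\rho$ be admissible. Run $\rho P_\ell$ from any point. Let $z'$ be the last iterate, $\Delta$ the diameter, and $I$ the indicator that some iterate is flat. Then*
$$\mathbb E\big[\Lambda^2w_\ell^2\,\|\Pi_Su(z')\|+4\Delta/\rho+4I\big]\ge1. \tag{12}$$

*Proof of Lemmas 2 and 3:* Lemma 3 holds for $\ell=0$, because then $S=\mathbb R^d$, and either $\|u(z')\|=1$ or $z'$ is flat. We proceed by induction in two steps.

*Step 1: Lemma 3 at level $\ell-1$ implies Lemma 2 at level $\ell$.*

Write $w=w_\ell$. Call a piece *live* if none of (a)–(c) has occurred up to and including its first point. This is determined by the preceding pieces.

For a live piece $j$, let $v_j$ be its first point, let $v_j'$ be the end of its probe, and put $u_j=u(v_j')$. Let $\Delta_j$ and $I_j$ be the diameter and the flatness indicator of its probe. Since (c) has not occurred, the vector $e_j=\Pi_S^\perp(v_j-y)$ has norm greater than $\rho/8$. Thus $S_j=S+\mathbb Re_j$ has codimension $\ell-1$.

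The probe has the admissible scale $\Lambda^2w^{-3}\rho$, and $\Lambda^2w_{\ell-1}^2=w/\Lambda^2$. By Lemma 3, the variable
$$X_j=\frac{w}{\Lambda^2}\|\Pi_{S_j}u_j\|+\frac{4w^3}{\Lambda^2\rho}\Delta_j+4I_j$$
has expectation at least 1, conditionally on the preceding pieces. If none of (a)–(c) occurs, then all $w^4$ pieces are live. Therefore
$$w^4\,\mathbb P\big(\text{none of (a)–(c)}\big)\le\mathbb E\sum_{j\text{ live}}X_j. \tag{13}$$

We bound this sum for every realization. By (7), the last live piece contributes at most $(\Lambda^2+8A)w_{\ell-1}^2+4\le w$.

Let $\sum'$ denote the sum over the other live pieces. They form an initial part of the run on which none of (a)–(c) occurs. On that part $I_j=0$, (9) applies, and $\sum s_k^2\le\rho^2$ by (6). Hence all its iterates are within $3\rho$ of $y$, and
$$\sum s_k\langle u(z_k),z_k-y\rangle\le\tfrac52\rho^2,$$
with nonnegative terms. The final step of each piece has length at least $w^{-3}\rho$. Since (b) has not occurred either, we get
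$$\sum{}'\langle u_j,v_j'-y\rangle\le\tfrac52w^3\rho,\qquad \sum{}'\|\Pi_Su_j\|\le\frac{w^3}{1000}. \tag{14}$$
Lemma 1, with $J=w^4$, $\Delta\le6\rho$ and $\sigma=\sqrt2Aw^{-3}\rho$, gives
$$\sum{}'\Delta_j\le48Ac_d^6\,w\rho. \tag{15}$$

Now $e_j=(v_j'-y)+(v_j-v_j')-\Pi_S(v_j-y)$, and $\langle u_j,v_j'-y\rangle\ge0$. Consequently,
$$\|\Pi_{S_j}u_j\|\le\|\Pi_Su_j\|+\frac{|\langle u_j,e_j\rangle|}{\|e_j\|}\le25\|\Pi_Su_j\|+\frac8\rho\big(\langle u_j,v_j'-y\rangle+\Delta_j\big).$$
With (14) and (15), this yields $\sum'\|\Pi_{S_j}u_j\|\le405Ac_d^6w^3$. Therefore
$$\sum_{j\text{ live}}X_j\le(405+192)Ac_d^6\frac{w^4}{\Lambda^2}+w\le600Ac_d^6\frac{w^4}{\Lambda^2}\le\frac{w^4}{2\Lambda}.$$
Lemma 2 follows from (13).

*Step 2: Lemma 2 at level $\ell$ implies Lemma 3 at level $\ell$.*

Run the whole sweep. Its block $i$ has scale $\varrho_i=2^{-i}\rho$ and starts at a point $p_i$. Let $y_i$ be a minimizer of $g$ on the closed ball of radius $2\varrho_i$ about $p_i$, chosen as a function of $p_i$. Apply Lemma 2 to each block conditionally on the preceding ones. With probability at least $1/2$, its conclusion holds for all $\Lambda$ blocks.

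We claim that on this event at least one of the following holds:

(A) the sweep contains a flat point or has diameter greater than $\rho$;

(B) some block $i$ has $S$-variation greater than $\varrho_i/1000$.

Suppose that neither holds. We show by induction on $i$ that
$$\text{all iterates from } p_i \text{ onward lie within } \varrho_i \text{ of } p_i. \tag{16}$$
For $i=0$, this holds because (A) fails. Assume (16) for $i$. All these iterates have value at least $g(y_i)$, so (a) and (b) fail in block $i$. Hence this block contains an iterate $v$ with
$$\|\Pi_S^\perp(v-y_i)\|\le\varrho_i/8. \tag{17}$$

Let $z$ be any iterate of the sweep from $v$ onward. By (6) and (9),
$$\|z-y_i\|^2\le\|v-y_i\|^2+\varrho_i^2/100.$$
The total $S$-variation from block $i$ onward is at most $\varrho_i/500$, and $\|v-y_i\|\le3\varrho_i$. Thus
$$\|\Pi_S(z-y_i)\|^2\ge\|\Pi_S(v-y_i)\|^2-\tfrac{6}{500}\varrho_i^2.$$
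Subtracting these inequalities and using (17), we find
$$\|\Pi_S^\perp(z-y_i)\|^2\le\Big(\frac1{64}+\frac1{100}+\frac6{500}\Big)\varrho_i^2\le\frac{\varrho_i^2}{25}.$$
Any two such iterates are therefore within $(2/5+1/500)\varrho_i\le\varrho_i/2$ of each other. This proves (16) for $i+1$.

Now take $i=\Lambda-1$, for which (16) and (17) both hold. By (11), the gradient on the ball of radius $2\varrho_i$ about $p_i$ differs from $\nabla g(p_i)$ by at most $\nu/20$. Since $p_i$ is not flat, the gradient does not vanish on this ball, and $\|u-u(p_i)\|\le1/10$ there. Hence $y_i$ lies on the boundary, and
$$u(y_i)=\frac{p_i-y_i}{2\varrho_i}.$$
By (16) and (17), $\|\Pi_S^\perp u(y_i)\|\le9/16$, so $\|\Pi_Su(y_i)\|\ge4/5$. Every iterate of the last block therefore has $\|\Pi_Su\|\ge3/5$. Its letters sum to at least $w_\ell\varrho_i$, so (B) holds. This contradiction proves the claim.

Finally, condition on the sweep and average over the choice of prefix. Under (A), the whole sweep is kept with probability at least $1/2$, so $4\Delta/\rho+4I$ has conditional expectation at least 2. Under (B), the cutting probabilities and (8) show that $\|\Pi_Su(z')\|$ has conditional expectation at least $1/(2000A\Lambda w_\ell^2)$. The first term in (12) then has conditional expectation at least $\Lambda/(2000A)\ge2$. Since (A) or (B) holds with probability at least $1/2$, (12) follows. ■

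**Lemma 4.** *Let $z^*$ minimize $g$, and run a stage at an admissible scale $\rho$ from a point within $\rho$ of $z^*$. Then*
$$\sum s_k^2\le2A^2\Lambda^{-7}\rho^2\le\rho^2/100. \tag{18}$$
*With probability at least $1-2^{-\Lambda}$, some iterate is flat or lies within $\rho/8$ of $z^*$. Whenever some iterate lies within $\rho/8$ of $z^*$, the stage ends within $\rho/2$ of $z^*$.*

*Proof:* The bound (18) follows from (6) and holds for any stage. By (9), each of the $\Lambda$ blocks starts within $2\rho$ of $z^*$. Apply Lemma 2 to each block with $S=\{0\}$ and $y=z^*$. Alternative (b) is impossible, and so is $g(z)<g(y)$. Each block therefore produces the required iterate with conditional probability at least $1/2$. The last statement follows from (9) and (18). ■

*Proof of Theorem 1:* We treat the stretched version, using Remark 1 and $A=2\sqrt N$.

If the dwell time does not postpone event $k+1$, then $h_k\max_i\sqrt{\hat q_i(t_k)}\in[\chi_k,2\chi_k]$. By (4), the step length $h_k\|\nabla g(z_k)\|$ lies in $[\chi_k,A\chi_k]$. Otherwise $h_k\le2\gamma\tau\le1/\Theta$, and (1) gives
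$$h_k^2\|\nabla g(z_k)\|^2\le h_k\langle\nabla g(z_k),z_k-z^*\rangle.$$
In both cases $h_k\ge\gamma\tau$, so strong convexity yields
$$\|z_{k+1}-z^*\|^2\le(1-\gamma\tau\theta)\|z_k-z^*\|^2+A^2\chi_k^2. \tag{19}$$
Since $\chi_k\to0$, we have $z(t)\to z^*$. Statement (i) follows from (5).

By (5), $\|z_0-z^*\|\le\rho_0$. Suppose that stage $j$ starts within $\rho_j$ of $z^*$. The sum of $A^2\chi_k^2$ over this stage is at most $\rho_j^2/100$, so (19) keeps all its iterates within $2\rho_j$ of $z^*$. Hence
$$\gamma\tau\sqrt{\hat q_i(t_k)}\le2\gamma\tau\Theta\rho_j=\zeta\rho_j\le\chi_k.$$
The dwell time thus postpones no event of this stage, and the stage is a run of the form (8). If the system comes to rest, we continue the run as a constant sequence.

Take $\nu=\theta\rho_j/8$. Then $\rho_j$ is admissible because $2^\Lambda\ge640\kappa$, and every flat point lies within $\rho_j/8$ of $z^*$. By Lemma 4, the stage ends within $\rho_{j+1}$ of $z^*$ with conditional probability at least $1-2^{-\Lambda}$.

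With probability at least $1-K2^{-\Lambda}$, this happens in each of the first $K$ stages, which contain at most $K\Lambda^\alpha$ events. By (19), $\|z(t)-z^*\|\le2\rho_K$ at all later times. By (5),
$$\|x(t)-\mathbf x^*\|\le2\kappa R\,2^{-K}\le\varepsilon R. \qquad ■$$

The lemmas did not use strong convexity. They therefore also give the following result on gradient descent.

**Theorem 2.** *For each $d\ge1$ and $A\ge1$, there is a random sequence $(r_k)$, whose distribution depends only on $d$ and $A$, with the following property. Let $g:\mathbb R^d\to\mathbb R$ be convex and smooth with a minimizer, and fix an initial point and a rule for $s_k$ in (8). Then the iterates are bounded and, almost surely, for all sufficiently large $k$,*
$$\min_{j\le k}\|\nabla g(z_j)\|\le\exp\big(-\tfrac12k^{1/\alpha}\big),\qquad \alpha=2^{d+5}.$$
*The same bound holds for $\min_{j\le k}g(z_j)-\min g$, up to a constant factor.*

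*Proof:* For each integer $\Lambda\ge1200Ac_d^6$ in increasing order, append an *epoch*. It consists of $\Lambda$ independent stages with parameter $\Lambda$, at scales $\Lambda2^{-j}$ for $j=0,\dots,\Lambda-1$.

By (18), an epoch has $\sum s_k^2\le3A^2\Lambda^{-5}$. This is summable in $\Lambda$, so (9) gives a deterministic bound $\|z_k-z^*\|\le D$ for a fixed minimizer $z^*$.

For $\Lambda\ge D$, take $\nu=80\Theta\Lambda2^{-\Lambda}$, which makes all scales of the epoch admissible. By Lemma 4, with probability at least $1-\Lambda2^{-\Lambda}$, the epoch either visits a flat point or ends within $\Lambda2^{-\Lambda}$ of $z^*$. In the second case its last point is flat as well. By the Borel–Cantelli lemma, almost surely every sufficiently late epoch visits a flat point.

At most $\Lambda^\alpha$ steps have been taken by the end of epoch $\Lambda$. The gradient bound follows by taking $\Lambda=\lfloor k^{1/\alpha}\rfloor$, since $\ln2>1/2$. Finally, $g(z_j)-\min g\le D\|\nabla g(z_j)\|$. ■

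This yields a triggering law that needs neither Assumption 2 nor any bound on the data.

**Corollary 1.** *Let Assumption 1 hold and let $\mathcal G$ be undirected and connected. Use (3) with $\tau=0$ and $\chi_k=r_k$, the sequence of Theorem 2 for $A=\sqrt N$. Then there is no Zeno behavior, and $x(t)\to\mathbf x^*$. Almost surely, either $\mathbf x^*$ is reached after finitely many events or*
$$\min_{j\le k}\|x(t_j)-\mathbf x^*\|=O\big(\exp(-\tfrac14k^{1/\alpha})\big).$$

*Proof:* Suppose that the system never comes to rest. By (4), the iterates form a run. Their gradients are bounded, and $\sum r_k=\infty$ by (6). Hence $\sum h_k=\infty$, which excludes Zeno behavior.

By (9), $\|z_k-z^*\|$ converges and $\sum h_k(g(z_k)-g(z^*))<\infty$. Thus a subsequence tends to the unique minimizer $z^*$, and so does the whole sequence. Convergence of $x(t)$ and the rate now follow from
$$m\|x-\mathbf x^*\|^2\le\langle\nabla F(x)-\nabla F(\mathbf x^*),x-\mathbf x^*\rangle=\langle\nabla g(z),z-z^*\rangle. \qquad ■$$

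## V. Lower Bounds

A *time-triggered schedule* assigns to each agent an increasing unbounded sequence of broadcast times starting at 0. It may be aperiodic, asynchronous and random. Its distribution may depend on $\mathcal G,\gamma,m,M,R$, but not otherwise on the costs. Let $0=t_0<t_1<\cdots$ be the instants at which some agent broadcasts.

**Theorem 3.** *Fix an undirected connected graph, $n\ge1$, $M>m$, $k\ge1$ and $p\in(0,1]$. Suppose that a time-triggered schedule for (2) satisfies*
$$\mathbb P\big(\|x(t_k)-\mathbf x^*\|\le R/2\big)\ge p$$
*for all quadratic costs obeying Assumptions 1 and 2 with $\|x(0)-\mathbf x^*\|=R>0$. Then $k\ge\frac1{35}(M/m)^{p/2}$.*

*Proof:* Take $f_i(x)=\|x-b_i\|^2/(2r)$ with $r\in[1/M,1/m]$, where the $b_i$ are fixed and give initial error $R$. Then $x(0)$ and $\mathbf x^*$ do not depend on $r$, and (2) reads $\dot x=-\gamma r\mathbf L\hat x$. By induction on the events,
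$$\phi(r)=\langle x(t_k)-\mathbf x^*,\,x(0)-\mathbf x^*\rangle/R^2$$
is a polynomial of degree at most $k$ with $\phi(0)=1$. By Fubini's theorem, there is a realization for which $E=\{r>0:|\phi(r)|\le1/2\}$ satisfies
$$\int_E\frac{dr}{r}\ge p\ln(M/m).$$
In particular, $\phi$ is not constant.

Let $\beta_j$ be the moduli of its zeros, and put $H(r)=\ln2+\sum_j\ln(1+r/\beta_j)$. Choose $r_0$ with $H(r_0)=k$. Since $H(r_0)\ge\ln(2\max_{|\xi|=r_0}|\phi(\xi)|)$, Fact 2 gives
$$\int_{E\cap(0,r_0)}\frac{dr}{r}\le2\ln\frac{2k}{\ln2}.$$

For $r\in E$ with $r\ge r_0$, the inequality $\prod_j|1-r/\beta_j|\le|\phi(r)|\le1/2$ implies
$$\sum_j\ln\frac{\beta_j+r}{|\beta_j-r|}\ge H(r)\ge k.$$
There are at most $k$ terms. Each is nonnegative and has integral $\pi^2/2$ with respect to $dr/r$. Hence this part of $E$ contributes at most $\pi^2/2$. Altogether,
$$p\ln(M/m)\le2\ln(2k/\ln2)+\pi^2/2,$$
which gives the claim. ■

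The next result shows that the exponent in Theorem 1 must grow with both $N$ and $n$, as long as its tolerance to timing errors is retained.

**Theorem 4.** *Fix an undirected connected graph and $n\ge1$. There is a $c>0$ such that, for all sufficiently large $M/m$, there are quadratic costs obeying Assumptions 1 and 2 with the following property. Let the inter-event times of a synchronous law for (2) be chosen in any way, even with full knowledge of the costs. They can be stretched by factors in $\{1,2\}$, each depending only on the costs and the current inter-event time, so that*
$$\|x(t_k)-\mathbf x^*\|\le\kappa^{-2}\|x(0)-\mathbf x^*\|\quad\text{implies}\quad k\ge c(\ln\kappa)^d.$$

*Proof:* Put $Q=(M/m)^{1/d}$. Let $\mathbf D\in\mathbb R^{Nn\times Nn}$ be diagonal. Its $d$ entries for agents $1,\dots,N-1$ are $Q^j/M$, $j=1,\dots,d$, and its entries for agent $N$ are $1/M$.

Let $\eta_1\le\dots\le\eta_d$ be the nonzero eigenvalues of $\mathbf L^{1/2}\mathbf D\mathbf L^{1/2}$, which are also those of $\mathbf D^{1/2}\mathbf L\mathbf D^{1/2}$. Let $\lambda'>0$ be the smallest eigenvalue of $L$ with its last row and column deleted. The Courant–Fischer theorem gives
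$$\lambda'Q^j/M\le\eta_j\le\lambda_NQ^j/M.$$
Thus $\eta_{j+1}/\eta_j\ge(\lambda'/\lambda_N)Q$, which exceeds 8 for large $Q$.

Let $z^*$ be the sum of the corresponding orthonormal eigenvectors of $\mathbf L^{1/2}\mathbf D\mathbf L^{1/2}$. Define the costs by
$$F(x)=\tfrac12(x-b)^{\top}\mathbf D^{-1}(x-b),\qquad b=\mathbf D\mathbf L^{1/2}z^*.$$
Then $z^*$ minimizes $g$. By (4), the components of $z^*-z_k$ in this eigenbasis are $\phi(\eta_j)$, where $\phi(\eta)=\prod_{i<k}(1-h_i\eta)$. By (5), the stated accuracy implies
$$|\phi(\eta_j)|\le\sqrt d/\kappa\le1,\qquad j=1,\dots,d. \tag{20}$$

Double an intended step $h$ exactly when $h\eta_j\in(2/3,4/3)$ for some $j$. By the separation of the eigenvalues, every actual step then satisfies $|1-h_i\eta_j|\ge1/3$ for all $j$.

We may assume that $k\le Q^{1/2}$, since otherwise the claim holds for large $Q$. Let $k_j$ be the number of steps with $h_i\eta_j\ge Q^{-1/2}$. Each of these contributes at least $-\ln3$ to $\ln|\phi(\eta_j)|$, and all other steps together contribute at least $-2$. Hence (20) gives
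$$k_1\ln3\ge\ln(\kappa/\sqrt d)-2.$$
For large $Q$, each step counted by $k_j$ has $|1-h_i\eta_{j+1}|\ge Q^{1/3}$. Applying (20) to $\eta_{j+1}$ gives
$$k_{j+1}\ln3\ge\tfrac13k_j\ln Q-2,\qquad j<d.$$
For a fixed graph and fixed $n$, $\ln Q$ is of order $\ln\kappa$. Therefore $k\ge k_d\ge c(\ln\kappa)^d$. ■

## VI. Conclusions

For fixed network size and dimension, and for smooth strongly convex costs on an undirected connected graph, the choice of triggering times reduces the broadcast count of the ZGS algorithm from a power of the condition number to a power of its logarithm. No time-triggered schedule for this algorithm does so. Our mechanism succeeds with high probability, and it relies on shared randomness and instantaneous relaying.

At relative accuracy $\kappa^{-2}$, Theorems 1 and 4 place the best exponent of $\log\kappa$, among synchronous laws that tolerate stretching, between $d$ and $2^{d+5}+1$. We have not closed this gap. It also remains open whether a polylogarithmic count is possible without relaying events through the network, or on directed graphs.
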